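\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ord}{ord}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\QMA}{\mathsf{QMA}}
\newcommand{\Prod}{\textsc{Product-SDPI}}
\newcommand{\Reg}{\textsc{Regularized-SDPI}}

\begin{document}
\title{Estimating strong data processing constants of product channels is QMA-complete for the Bures and maximal quantum chi-square divergences}
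\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strong data processing inequality (SDPI) constant of a channel at a reference state is the best factor by which the channel contracts a quantum $\chi^2_\kappa$ divergence from that state. Cao and Lu proved that, for the weight $\kappa_{1/2}$, the constant of a product channel at a product state is the largest constant of a factor. Cao recently showed that this identity fails for some other weights. We ask what can replace it. For the Bures, Wigner--Yanase and maximal $\chi^2$ divergences, no efficient rule can, unless $\QMA=\mathsf{BQP}$. Estimating the constant of a product to inverse polynomial additive error is $\QMA$-complete, even if every factor has bounded dimension. Estimating the regularized constant of a single channel to the same precision is $\QMA$-hard. The weights $\kappa_\alpha$ with $0<\alpha<1/2$, which join the maximal weight to $\kappa_{1/2}$, behave differently. For them the constant of any product is attained on at most $\max\{1,\lceil1/\alpha\rceil-2\}$ factors, and $(1/2-o(1))/\alpha$ factors can be necessary as $\alpha\to0$.
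\end{abstract}

\section{Introduction}

The data processing inequality says that noise cannot make two states easier to tell apart. It holds for the quantum $\chi^2_\kappa$ divergences \cite{Petz,Temme}, which are indexed by a weight $\kappa$ in a set $\K$ recalled in \S~\ref{sec:chi}. The strong data processing inequality (SDPI) measures the loss. Call $(\E,\sigma)$ a \emph{pair} if $\E$ is a quantum channel between systems of finite dimension at least two, and the states $\sigma$ and $\E(\sigma)$ have full rank. The SDPI constant of the pair is
\[
\eta_\kappa(\E,\sigma):=\sup_{\rho\ne\sigma}\frac{\chi^2_\kappa(\E(\rho)\,\|\,\E(\sigma))}{\chi^2_\kappa(\rho\,\|\,\sigma)}\in[0,1].
\]
Given pairs $(\E_j,\sigma_j)$ for $j\in[N]:=\{1,\dots,N\}$, we write $\eta_\kappa(S)$ for the constant of $(\bigotimes_{j\in S}\E_j,\bigotimes_{j\in S}\sigma_j)$. The \emph{regularized} constant of one pair is $\eta^\infty_\kappa(\E,\sigma):=\sup_n\eta_\kappa(\E^{\otimes n},\sigma^{\otimes n})$.

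An SDPI constant is an eigenvalue of a matrix whose size is polynomial in the dimension \cite{CL,GT}. For a product of $N$ pairs this size is exponential in $N$. In the classical case the difficulty is removed by the \emph{tensorization property} \cite{Raginsky},
\begin{equation}\label{eq:tens}
\eta_\kappa([N])=\max_{j\in[N]}\eta_\kappa(\{j\}).
\end{equation}
Motivated by this computational saving, Cao and Lu \cite{CL} proved \eqref{eq:tens} for $\kappa_{1/2}(x)=x^{-1/2}$, and for quantum-classical channels when $\kappa\ge\kappa_{1/2}$. They reported numerical evidence that it holds for all channels for several of the weights
\[
\kappa_{\min}(x)=\frac2{1+x},\qquad\kappa_{\max}(x)=\frac{1+x}{2x},\qquad\kappa_\alpha(x)=\frac{x^{-\alpha}+x^{\alpha-1}}2 ,
\]
including the first two. Here $\kappa_{\min}$ gives the Bures metric, i.e., the usual quantum Fisher information, and $\kappa_0=\kappa_{\max}$. Cao \cite{Cao} then found a two-qubit counterexample for $\kappa_{\max}$, and hence for $\kappa_\alpha$ with $\alpha$ small.

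A counterexample with two factors leaves open whether a slightly more complicated rule holds, which would serve the same purpose. We make this question precise in two ways. First, the \emph{order} $\ord(\kappa)$ is the least $k$ such that
\begin{equation}\label{eq:order}
\eta_\kappa([N])=\max_{1\le|S|\le k}\eta_\kappa(S)
\end{equation}
for all $N$ and all pairs, and it is $\infty$ if no such $k$ exists. Thus \cite{CL} gives $\ord(\kappa_{1/2})=1$, and \cite{Cao} gives $\ord(\kappa_\alpha)\ge2$ for small $\alpha$.

Second, we consider two promise problems for a fixed $\kappa$. A pair is specified by a Choi matrix and a density matrix with entries in $\mathbb{Q}+i\mathbb{Q}$, written in binary. The input also contains rationals $\eta_-<\eta_+$ and an upper bound for $1/(\eta_+-\eta_-)$ written in unary.
\begin{itemize}
\item $\Prod_\kappa$: given $N$ pairs, decide whether $\eta_\kappa([N])\ge\eta_+$ or $\eta_\kappa([N])\le\eta_-$.
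\item $\Reg_\kappa$: given one pair, decide whether $\eta^\infty_\kappa\ge\eta_+$ or $\eta^\infty_\kappa\le\eta_-$.
\end{itemize}
We call $\kappa$ \emph{efficiently computable} if, for rational $x>0$, one can compute $\kappa(x)$ to relative error $2^{-\ell}$ in time polynomial in $\ell$ and the length of $x$. The \emph{dual} of $\kappa$ is the weight $\kappa^*(x):=1/(x\kappa(x))$; for example, $\kappa_{\max}^*=\kappa_{\min}$.

Our main result concerns bounded weights that approach their supremum at a mild rate:
\begin{equation}\label{eq:H}
\kappa(0^+)<\infty\quad\text{and}\quad\kappa(0^+)-\kappa(x)=O(|\log x|^{-\delta})\ \text{ as }x\to0,\ \text{ for some }\delta>0 .
\end{equation}

\begin{theorem}\label{thm:hard}
Let $\kappa\in\K$, and suppose that $\kappa$ or $\kappa^*$ satisfies \eqref{eq:H}.
\begin{enumerate}[(i)]
\item $\Prod_\kappa$ is $\QMA$-hard, even when the dimensions of all factors are bounded by an absolute constant. It is $\QMA$-complete if $\kappa$ is efficiently computable.
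\item $\Reg_\kappa$ is $\QMA$-hard. Here the dimension of the pair is part of the input.
\end{enumerate}
Moreover, $\ord(\kappa)=\infty$.
\end{theorem}

The theorem applies to $\kappa_{\min}$, to $\kappa_{\max}$ and to the Wigner--Yanase weight. Its conclusion changes as soon as one moves from $\kappa_0=\kappa_{\max}$ into the family $\kappa_\alpha$.

\begin{theorem}\label{thm:order}
\begin{enumerate}[(i)]
\item Let $\kappa\in\K$ and $0<\alpha<1/2$, and suppose that $x^{-\alpha}/\kappa(x)$ is operator monotone. Then $\ord(\kappa)\le\max\{1,\lceil1/\alpha\rceil-2\}$. If $\kappa$ is also efficiently computable, both problems can be solved in classical polynomial time.
\item The weight $\kappa_\alpha$ satisfies the operator monotonicity assumption of (i), and
\[
\frac12\le\liminf_{\alpha\downarrow0}\ \alpha\ord(\kappa_\alpha)\le\limsup_{\alpha\downarrow0}\ \alpha\ord(\kappa_\alpha)\le1 .
\]
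\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item The reductions are deterministic and many-one. The states they produce have exponentially small eigenvalues, which have polynomial length in binary.
\item We allow a channel to have different input and output dimensions. Both theorems also hold with equal dimensions, as in \cite{CL}; see the remark after Lemma~\ref{lem:product}.
\end{enumerate}
\end{remark}

The proof of Theorem~\ref{thm:hard} has two ingredients. The first is a construction that turns a measurement with positive real outcomes into a pair, for which the outcomes appear as ratios of eigenvalues of $\E(\sigma)$ (Proposition~\ref{prop:filter}). These ratios multiply under tensor products, and a weight satisfying \eqref{eq:H} looks like a step function on a coarse logarithmic scale. The SDPI constant then becomes the largest probability, over entangled states, that a sum of local measurement outcomes is positive. The second ingredient encodes a local Hamiltonian in this probability (Lemma~\ref{lem:gadget}). The upper bound in Theorem~\ref{thm:order} follows from an interpolation between $\kappa(x)$ and its rescalings $\kappa(sx)$.

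\subsection*{Related results on computing the loss of information}

George and Tomamichel \cite{GT} give an efficient algorithm for the $\chi^2_\kappa$ SDPI constant of one explicitly given pair. The trace norm contraction coefficient, in contrast, is $\mathsf{NP}$-hard already for one channel \cite{DFKR}. Testing expansion \cite{BJLW} and estimating the quantum capacity \cite{BMZ} are known to be hard for $\QMA$ or its complement when the channel is given by a circuit. In those results the circuit couples its qubits. In Theorem~\ref{thm:hard}(i) neither the channel nor the state couples any two factors. The complete SDPI constant of Gao and Rouz\'e \cite{GR} is stable under tensor products, but it is a different quantity.

Several ideas used below have precedents. The test operator in Cao's counterexample \cite{Cao} is the coherence $\ket{00}\bra{11}+\ket{11}\bra{00}$, and our test operators generalize it. His counterexample for relative entropy also adds one level to a system and uses an unbalanced reference state. Reading an energy from single-qubit measurements is familiar from \cite{MNS}, and storing distinguishable qubits in identical particles by means of a penalty term is familiar from \cite{LCV,WMN}. Lemma~\ref{lem:interp} is classical \cite{Donoghue}; see \cite{Wirth} for a recent use of such interpolation for quantum spectral gaps.

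\subsection*{Contribution}

\begin{enumerate}[(i)]
\item Theorem~\ref{thm:hard} strengthens the failure of \eqref{eq:tens} for $\kappa_{\max}$ in \cite{Cao} to the failure of every polynomial-time rule, classical or quantum, assuming $\QMA\ne\mathsf{BQP}$. It also covers the Bures and Wigner--Yanase weights.
\item Theorem~\ref{thm:order} gives an exact replacement for \eqref{eq:tens} for $\kappa_\alpha$ with $0<\alpha<1/2$. It determines the number of factors needed up to a factor $2+o(1)$ as $\alpha\to0$.
\item Together, the theorems classify both problems as tractable or $\QMA$-hard for all the examples of weights in \cite[\S~2.2]{CL} with rational parameters, except the Kubo--Mori weight.
\end{enumerate}

In \S~\ref{sec:prelim} we collect properties of SDPI constants and construct the pairs used in both lower bounds. Theorem~\ref{thm:hard} is proved in \S~\ref{sec:hard} and Theorem~\ref{thm:order} in \S~\ref{sec:order}. Special weights are treated in \S~\ref{sec:examples}, and open questions are listed in \S~\ref{sec:conclusion}.

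\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Notations.} $\MM_n$ is the space of complex $n\times n$ matrices, $\MM_n^0$ is its traceless subspace, and $\I$ is an identity matrix. An \emph{effect} is a matrix $P$ with $0\le P\le\I$. For operators, $\norm{\cdot}$ is the operator norm. A matrix is \emph{rational} if its entries lie in $\mathbb{Q}+i\mathbb{Q}$.

\subsection{Quantum $\chi^2_\kappa$ divergences as weighted norms}\label{sec:chi}

The set $\K$ consists of the functions $\kappa:(0,\infty)\to(0,\infty)$ such that $-\kappa$ is operator monotone, $\kappa(1)=1$ and $x\kappa(x)=\kappa(1/x)$. For $\kappa\in\K$, the functions $1/\kappa(x)$ and $x\kappa(x)$ are operator monotone. It follows that $\kappa^*\in\K$, and clearly $\kappa^{**}=\kappa$.

For a full-rank state $\sigma=\sum_ks_k\proj{s_k}$, equip $\MM_n$ with
\[
\langle A,B\rangle_\sigma:=\tr(A^\dagger B\sigma^{-1}),\qquad\Delta_\sigma(A):=\sigma A\sigma^{-1}.
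\]
The matrices $\sqrt{s_l}\,\ket{s_k}\bra{s_l}$ form an orthonormal eigenbasis of $\Delta_\sigma$, with eigenvalues $s_k/s_l$. For a positive function $\varphi$ put
\[
\norm{A}^2_{\sigma,\varphi}:=\langle A,\varphi(\Delta_\sigma)A\rangle_\sigma=\sum_{k,l}\frac{\varphi(s_k/s_l)}{s_l}\,|\bra{s_k}A\ket{s_l}|^2 .
\]
Then $\chi^2_\kappa(\rho\,\|\,\sigma):=\norm{\rho-\sigma}^2_{\sigma,\kappa}$. The choices $\varphi=1$ and $\varphi=1/x$ give $\tr(A\sigma^{-1}A^\dagger)$ and $\tr(A^\dagger\sigma^{-1}A)$. The map $A\mapsto A^\dagger$ exchanges these two forms, and it preserves $\norm{\cdot}_{\sigma,\kappa}$ for $\kappa\in\K$.

\subsection{Interpolation}

Let $T$ be a linear map between finite-dimensional Hilbert spaces that carry positive definite operators $\Delta$ and $\Delta'$. Put
\[
q_\varphi(T):=\norm{\varphi(\Delta')^{1/2}\,T\,\varphi(\Delta)^{-1/2}}^2 .
\]
We write $q_0$ for the case $\varphi=1$ and $q_1$ for the case $\varphi=1/x$. A tensor product of spaces carries the tensor product of the operators $\Delta$. With this convention, $q_0$ and $q_1$ are multiplicative under tensor products.

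\begin{lemma}\label{lem:interp}
\begin{enumerate}[(i)]
\item If $1/\varphi$ is operator monotone, then $q_\varphi(T)\le\max\{q_0(T),q_1(T)\}$.
\item For positive functions $\varphi,\psi$ and $0\le\theta\le1$, we have $q_{\varphi^\theta\psi^{1-\theta}}(T)\le q_\varphi(T)^\theta q_\psi(T)^{1-\theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $f=1/\varphi$. The bound $q_\varphi(T)\le1$ is equivalent to $Tf(\Delta)T^\dagger\le f(\Delta')$. After scaling $T$ we may assume $TT^\dagger\le\I$ and $T\Delta T^\dagger\le\Delta'$. Hansen's inequality \cite{Hansen} states that $Tf(\Delta)T^\dagger\le f(T\Delta T^\dagger)$ for a contraction $T$ and a nonnegative operator monotone $f$. The right side is at most $f(\Delta')$.

(ii) Apply the three lines theorem to $z\mapsto(\varphi^z\psi^{1-z})(\Delta')^{1/2}\,T\,(\varphi^z\psi^{1-z})(\Delta)^{-1/2}$ on the strip $0\le\operatorname{Re}z\le1$.
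\end{proof}

\subsection{Decomposition of the SDPI constant of a product}

Let $(\E,\sigma)$ be a pair and $\tau=\E(\sigma)$. We regard $\E$ as a map between the Hilbert spaces defined by $\sigma$ and $\tau$, with $\Delta=\Delta_\sigma$ and $\Delta'=\Delta_\tau$. The inequality $\E(A)^\dagger\tau^{-1}\E(A)\le\E(A^\dagger\sigma^{-1}A)$ of Lieb and Ruskai \cite{LR} gives $q_0(\E),q_1(\E)\le1$.

The state $\sigma$ is a unit vector fixed by $\Delta_\sigma$, and its orthogonal complement is $\MM_n^0$. Hence $\E=1\oplus T$, where $T$ is the restriction of $\E$ to traceless matrices. The differences $\rho-\sigma$ fill a neighbourhood of zero in the traceless Hermitian matrices. Also, $\norm{A+iB}_{\sigma,\kappa}^2=\norm{A}_{\sigma,\kappa}^2+\norm{B}_{\sigma,\kappa}^2$ for Hermitian $A,B$. Therefore, as in \cite[Lemma 10]{CL},
\begin{equation}\label{eq:eig}
\eta_\kappa(\E,\sigma)=q_\kappa(T).
\end{equation}

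\begin{lemma}\label{lem:product}
For $N$ pairs, let $T_S:=\bigotimes_{j\in S}T_j$. Then $\eta_\kappa([N])=\max_{\emptyset\ne S\subseteq[N]}q_\kappa(T_S)$.
\end{lemma}

\begin{proof}
The inner product and the operator $\Delta$ of a product state are the tensor products of those of its factors. Expanding $\bigotimes_j(1\oplus T_j)$ gives the orthogonal sum $1\oplus\bigoplus_{S\neq\emptyset}T_S$, and $\Delta,\Delta'$ preserve the summands. Now use \eqref{eq:eig}.
\end{proof}

\begin{remark}
The channel $A\mapsto\tr(A)\I/n$ from $\MM_{n'}$ to $\MM_n$ has $T=0$. Tensoring a channel from $\MM_n$ to $\MM_{n'}$ with it, at the reference state $\I/n'$, makes both dimensions equal to $nn'$. By Lemma~\ref{lem:product}, this changes none of the constants $\eta_\kappa(S)$.
\end{remark}

\subsection{Duality of weights}

Let $\Gamma_\sigma(A)=\sigma^{1/2}A\sigma^{1/2}$. The Petz recovery map of a pair is the channel $\mathcal{R}=\Gamma_\sigma\circ\E^\dagger\circ\Gamma_\tau^{-1}$, where $\E^\dagger$ is the Hilbert--Schmidt adjoint. It sends $\tau$ to $\sigma$, and the Petz map of a product is the product of the Petz maps. The next identity extends \cite[Corollary 13(i)]{CL}, which is the case $\kappa=\kappa^*=\kappa_{1/2}$.

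\begin{lemma}\label{lem:dual}
We have $\eta_{\kappa^*}(\mathcal{R},\tau)=\eta_\kappa(\E,\sigma)$. Consequently, $\ord(\kappa^*)=\ord(\kappa)$.
\end{lemma}

\begin{proof}
Let $\Omega^\kappa_\sigma$ multiply $\ket{s_k}\bra{s_l}$ by $\kappa(s_k/s_l)/s_l$. By \eqref{eq:eig}, $\eta_\kappa(\E,\sigma)$ is the square of the second singular value of $(\Omega^\kappa_\tau)^{1/2}\E(\Omega^\kappa_\sigma)^{-1/2}$ for the Hilbert--Schmidt inner product. Evaluating on $\ket{s_k}\bra{s_l}$ shows that $(\Omega_\sigma^{\kappa^*})^{1/2}=(\Omega_\sigma^\kappa)^{-1/2}\Gamma_\sigma^{-1}$. Hence
\[
(\Omega^{\kappa^*}_\sigma)^{1/2}\,\mathcal{R}\,(\Omega^{\kappa^*}_\tau)^{-1/2}=(\Omega^\kappa_\sigma)^{-1/2}\,\E^\dagger\,(\Omega^\kappa_\tau)^{1/2},
\]
which is the adjoint of the previous operator.
\end{proof}

\subsection{Pairs built from measurements}

\begin{defn}[Filter pair]\label{def:filter}
Let $\X\subset(0,\infty)$ be finite. For $x\in\X$ let $W_x\in\MM_d$ and $M(x):=W_x^\dagger W_x$, and assume $\sum_xM(x)\le\I$. Let $0<\gamma<1$ and $t>0$, put $y:=\gamma t$ and $z:=y+d$, and assume
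\begin{equation}\label{eq:cond}
t\le\gamma\min\X,\qquad t_*:=z-t-d\sum_{x\in\X}\frac tx>0 .
\end{equation}
The input space is $\CC\ket0\oplus\CC^d$, and the output space is $\CC\ket0\oplus\bigoplus_{x\in\X}\CC^d\oplus\CC\ket*$. Let $D=\bigoplus_x(t/x)\I_d$, let $W\psi=\bigoplus_xW_x\psi$, and let $B=D^{1/2}W$. Define the states
\[
\sigma=z^{-1}(y\oplus\I_d),\qquad\tau=z^{-1}(t\oplus D\oplus t_*),
\]
and the operator $K$ by $K\ket0=\ket0$ and $K\psi=B\psi$ for $\psi\in\CC^d$. The \emph{filter pair} is $(\E,\sigma)$, where
\[
\E(A)=KAK^\dagger+\tr[(\I-K^\dagger K)A]\,\omega,\qquad\omega=\frac{\tau-K\sigma K^\dagger}{1-\tr(K\sigma K^\dagger)} .
\]
\end{defn}

We have $B^\dagger B=t\sum_xM(x)/x\le\gamma\I$, so $K$ is a contraction. Since $y\le t$, $BB^\dagger\le D$ and $t_*>0$, the matrix $\tau-K\sigma K^\dagger$ is positive semidefinite and nonzero. Thus $\omega$ is a state, $\E$ is a channel, and $\E(\sigma)=\tau$.

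\begin{prop}\label{prop:filter}
Let $\kappa\in\K$, and consider $N$ filter pairs with the same $\gamma$. For nonempty $S\subseteq[N]$ put
\begin{equation}\label{eq:Lambda}
\Lambda_S:=\Bigl\|\sum_{(x_j)_{j\in S}}\frac{\kappa\bigl(\prod_{j\in S}x_j\bigr)}{\kappa\bigl(\prod_{j\in S}y_j\bigr)}\ \bigotimes_{j\in S}M_j(x_j)\Bigr\| .
\end{equation}
Then $\max_S\Lambda_S\le\eta_\kappa([N])\le\max\{\gamma,\max_S\Lambda_S\}$.
\end{prop}

\begin{proof}
Consider one pair first. Split the traceless matrices, at the input and at the output, into three parts: the matrices $\ket0\bra\psi$ with $\psi\perp\ket0$, their adjoints, and the traceless matrices that commute with $\proj0$. The parts are orthogonal and invariant under $\Delta$. The channel maps each part into the corresponding one, because $K^\dagger K$ and $\omega$ commute with $\proj0$. We write $T=T^+\oplus T^-\oplus T^0$ accordingly.

The matrix $\ket0\bra\psi$ has squared norm $z\norm\psi^2$ and is an eigenvector of $\Delta_\sigma$ with eigenvalue $y$. Its image is $\ket0\bra{B\psi}$. The component of the image in block $x$ is an eigenvector of $\Delta_\tau$ with eigenvalue $x$, and its squared norm is $z\bra\psi M(x)\ket\psi$. Hence
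\begin{equation}\label{eq:plus}
q_\varphi(T^+)=\Bigl\|\sum_x\frac{\varphi(x)}{\varphi(y)}M(x)\Bigr\| .
\end{equation}
In particular $q_0(T^+)\le1$ and $q_1(T^+)\le y/\min\X\le\gamma$. Applying $A\mapsto A^\dagger$ gives $q_0(T^-)\le\gamma$ and $q_1(T^-)\le1$.

Next we bound $T^0$. Write $\norm\cdot_\sigma$ for the norm with $\varphi=1$. For a block diagonal matrix $A=a\oplus A_1$ we have $\norm A_\sigma^2=z\bigl(|a|^2/y+\tr(A_1A_1^\dagger)\bigr)$. Since $B^\dagger D^{-1}B=W^\dagger W\le\I$ and $B^\dagger B\le\gamma\I$,
\[
\norm{KAK^\dagger}_\tau^2=z\Bigl(\frac{|a|^2}t+\tr\bigl(BA_1B^\dagger D^{-1}BA_1^\dagger B^\dagger\bigr)\Bigr)\le\gamma\norm A^2_\sigma .
\]
Suppose that $A$ is also traceless, and let $w=\tr(KAK^\dagger)/(1-\tr(K\sigma K^\dagger))$. Then $\E(A)+w\tau=K(A+w\sigma)K^\dagger$. As $A\perp\sigma$ and $\E(A)\perp\tau$, the last estimate gives
\[
\norm{\E(A)}_\tau^2+|w|^2\le\gamma\bigl(\norm A_\sigma^2+|w|^2\bigr).
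\]
Thus $q_0(T^0)\le\gamma$. Applying $A\mapsto A^\dagger$ gives $q_1(T^0)\le\gamma$.

Now $T_S$ is the orthogonal sum of the maps $\bigotimes_{j\in S}T_j^{\epsilon_j}$ with $\epsilon_j\in\{+,-,0\}$. If all $\epsilon_j$ are $+$, the domain consists of the matrices $\ket{0\cdots0}\bra\Psi$ with $\Psi\in\bigotimes_{j\in S}\CC^{d_j}$. The computation leading to \eqref{eq:plus} then gives $q_\kappa=\Lambda_S$. If all $\epsilon_j$ are $-$, the value is the same, because $A\mapsto A^\dagger$ preserves the $\kappa$-norms. Every other summand has a factor $T^0$, or has both a factor $T^+$ and a factor $T^-$. By multiplicativity, its $q_0$ and $q_1$ are both at most $\gamma$. Lemma~\ref{lem:interp}(i) gives $q_\kappa\le\gamma$ for such a summand, and Lemma~\ref{lem:product} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

We first prove hardness when $\kappa$ itself satisfies \eqref{eq:H}. We then pass to the dual weight and prove membership in $\QMA$.

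\medskip
\noindent{\bf Setting up: the Hamiltonian.}
Oliveira and Terhal \cite[Theorem 5]{OT} proved that the following problem is $\QMA$-complete. One is given a Hamiltonian on $N$ qubits, made of one-qubit terms and Pauli interactions along the edges of a subgraph of the square lattice, all of polynomially bounded norm. One must decide whether its ground energy is below or above a given value, with an inverse polynomial promise gap.

Change the sign and rescale. The Hamiltonian becomes a sum of terms $wU\otimes V$, where $w\in[-1,1]$ is rational and $U,V$ are Pauli or identity matrices on two distinct qubits. Here a one-qubit term is paired with the identity on the next qubit in a cyclic order. By adding such terms with $w=0$, we make every qubit the first qubit of some term. Finally, we use
\[
\I+wU\otimes V=2\sum_\pm\frac{\I\pm wU}2\otimes\frac{\I\pm V}2 .
\]
Thus it is $\QMA$-hard to decide whether $\norm H\ge h+g$ or $\norm H\le h-g$, where
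\begin{equation}\label{eq:Ham}
H=\sum_{e=1}^mP_e\otimes Q_e
\end{equation}
and $P_e,Q_e$ are rational effects on distinct qubits $i(e),j(e)\in[N]$. Here $N\ge2$, the numbers $h$ and $g\in(0,1]$ are rational, and $1/g$ is polynomially bounded. Each qubit occurs in a bounded number of terms and equals $i(e)$ for at least one $e$.

\medskip
\noindent{\bf Setting up: the measurements.}
Consider sites with Hilbert space $\CC^d$. Each site $j$ has a finite set of \emph{roles}. A role is a symbol $(+,e)$ or $(-,e)$ with $e$ a positive integer, and it comes with a rational effect, denoted by $P_{j,e}$ or $Q_{j,e}$ respectively. Fix an integer $G\ge1$ and a small rational $p>0$.

Site $j$ performs the following measurement $M_j$. It selects each of its roles with probability $p$, and it is \emph{idle} with the remaining probability. If it selects a role, it is \emph{active}, and it tests the corresponding effect. Its integer output is as follows.
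\begin{center}
\begin{tabular}{lcc}
\toprule
& effect occurs & effect does not occur\\
\midrule
role $(+,e)$ & $G(4e+1)$ & $G(4e-1)$\\
role $(-,e)$ & $-4Ge$ & $-G(4e+2)$\\
idle & \multicolumn{2}{c}{$-1$}\\
\bottomrule
\end{tabular}
\end{center}
For a finite set $S$ of sites, let $a_S$ be the total number of $+$ roles at sites of $S$. Let
\[
H_S:=\sum P_{i,e}\otimes Q_{j,e},
\]
where the sum runs over all $e$ and all distinct $i,j\in S$ for which both effects are defined.

\begin{lemma}\label{lem:gadget}
Suppose that $1\le|S|\le G$, that the sites of $S$ have at most $R$ roles in total, and that $R\ge2$ and $pR\le1$. Put $\zeta=(pR)^3$. Let $F$ be a $[0,1]$-valued function on the possible sums of outputs, with $F(v)\ge1-\zeta$ for $v>0$ and $F(v)\le\zeta$ for $v<0$. Define
\[
A_S:=\sum_{(v_j)_{j\in S}}F\Bigl(\sum_{j\in S}v_j\Bigr)\bigotimes_{j\in S}M_j(v_j).
\]
Then
\begin{equation}\label{eq:gadget}
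\norm{A_S-pa_S\I}\le2(pR)^2,\qquad\norm{A_S-b_S\I-p^2H_S}\le2\zeta ,
\end{equation}
where $b_S\ge0$ is a rational number that does not depend on $F$ and can be computed in polynomial time.
\end{lemma}

We prove this lemma at the end of the section.

\medskip
\noindent{\bf Setting up: the channels.}
In both reductions we will specify $G$, $R$, $p$ and a rational loss factor $c\in(0,1]$. They will satisfy $G\ge N$ and $pR^2\le1/100$, with $G$, $R$ and $1/p$ polynomially bounded. Let $\zeta=(pR)^3$.

Since $\kappa(4^L)=4^{-L}\kappa(4^{-L})\le4^{-L}\kappa(0^+)$, assumption \eqref{eq:H} gives a polynomially bounded integer $L\ge1$ with
\begin{equation}\label{eq:L}
\kappa(4^{-L})\ge(1-\zeta)\kappa(0^+),\qquad\kappa(4^L)\le\zeta .
\end{equation}
To site $j$ we attach a filter pair. Its set $\X_j$ consists of the numbers $4^{-Lv}$, where $v$ is a possible output of the site. We choose $\gamma\le p/4$ and then $t$, both powers of $1/4$ of polynomial length, such that $t(1+d\sum_{x\in\X_j}1/x)\le\gamma$ for all $j$. This ensures \eqref{eq:cond}.

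Suppose first that we assign to $x=4^{-Lv}$ exactly the matrix $cM_j(v)$. Then the quantity \eqref{eq:Lambda} equals
\[
\lambda_S:=c^{|S|}\norm{A_S},\qquad\text{with}\quad F(v)=\kappa(4^{-Lv})/\kappa(y^{|S|}).
\]
Recall that $\kappa$ is nonincreasing and $y\le\min\X_j$. Hence $0\le F\le1$, and so $\lambda_S\le c^{|S|}$ for every $S$. Moreover, $1\le\kappa(y^{|S|})\le\kappa(0^+)$, so by \eqref{eq:L} the function $F$ satisfies the assumptions of Lemma~\ref{lem:gadget}.

We must round in order to have rational $W_x$. Symmetric Gaussian elimination gives $cM_j(v)=J^\dagger\Sigma J$, with $J$ rational and $\Sigma$ rational, diagonal and nonnegative. Approximating $\Sigma^{1/2}$ from below, we obtain in polynomial time a rational $W_x$ with
\[
(1-\zeta/N)\,cM_j(v)\le W_x^\dagger W_x\le cM_j(v).
\]
These matrices define the filter pairs that the reduction outputs. All their entries are rational and of polynomial length. Since $F\ge0$, we have $\Lambda_S\le\lambda_S$ for all $S$, and $\Lambda_S\ge\lambda_S-\zeta$ when $|S|\le N$.

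In both cases below, Lemma~\ref{lem:gadget} will apply to $S=[N]$, and we will check that
\begin{equation}\label{eq:goal}
\sup_S\lambda_S=\lambda_{[N]}\ge p/2 .
\end{equation}
Then $\Lambda_{[N]}\ge p/2-\zeta>\gamma$. By Proposition~\ref{prop:filter}, the constant $\eta$ of the instance equals $\sup_S\Lambda_S$, which lies in $[\lambda_{[N]}-\zeta,\lambda_{[N]}]$. Since $H_{[N]}\ge0$, the second bound in \eqref{eq:gadget} gives
\begin{equation}\label{eq:final}
\bigl|\eta-c^N\bigl(b_{[N]}+p^2\norm{H_{[N]}}\bigr)\bigr|\le3\zeta .
\end{equation}

\medskip
\noindent{\bf Case (I): products of channels of bounded dimension.}
The sites are the $N$ qubits of \eqref{eq:Ham}. Give site $i(e)$ the role $(+,e)$ with effect $P_e$, and give site $j(e)$ the role $(-,e)$ with effect $Q_e$. Then $H_{[N]}=H$. Take
\[
c=1,\qquad G=N,\qquad R=2m,\qquad p=\frac g{100R^3}.
\]
We have $a_{[N]}=m$. Every site has a $+$ role, so $a_S\le m-1$ for every proper subset $S$. Since $2(pR)^2\le p/50$, the first bound in \eqref{eq:gadget} gives $\lambda_{[N]}\ge pm-p/50$ and $\lambda_S\le p(m-1)+p/50$ for proper $S$. This proves \eqref{eq:goal}.

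The error in \eqref{eq:final} is $3\zeta=0.03\,p^2g$. The thresholds $\eta_\pm=b_{[N]}+p^2(h\pm g/2)$ therefore separate the two promised cases, and their difference is inverse polynomial. Every channel has input dimension $3$. Its output dimension is $2+2|\X_j|$, which is bounded because each site has boundedly many roles.

\medskip
\noindent{\bf Case (II): tensor powers of one channel.}
Now there are infinitely many identical sites, with Hilbert space $\CC^N\otimes\CC^2$. We call the first factor the \emph{label}. Put $m'=m+N$ and $\mu=mN^2$. Every site has all the roles $(\pm,e)$ with $e\in[m']$, with effects
\begin{align*}
P'_e&=\mu^{-1}\proj{i(e)}\otimes P_e,&Q'_e&=\proj{j(e)}\otimes Q_e&&(e\in[m]),\\
P'_{m+l}&=\proj l\otimes\I,&Q'_{m+l}&=\I-P'_{m+l}&&(l\in[N]).
\end{align*}
The operator $H_{[N]}$ is block diagonal in the $N$ labels. The terms from the first line have total norm at most $1$. The terms from the second line count the ordered pairs of sites whose labels differ. So a block with a repeated label has norm at most $N(N-1)-1$. A block with distinct labels equals $N(N-1)\I+H/\mu$, up to a permutation of the qubits. Hence
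\begin{equation}\label{eq:labels}
\norm{H_{[N]}}=N(N-1)+\norm H/\mu .
\end{equation}

We use the loss factor to make $N$ the best number of copies. Put $g'=g/\mu$ and
\[
c=\frac{2N-1}{2N+1},\qquad G=\bigl\lceil10^6N^4m'^3/g'\bigr\rceil,\qquad R=2m'G,\qquad p=\frac{g'}{100R^3}.
\]
Then $c^{-N}\le e^{2N/(2N-1)}\le4$, and $c^G\le e^{-G/(2N)}\le24(2N/G)^4\le p/2$. Let $u_n=nc^n$. The ratio $u_{n+1}/u_n$ decreases in $n$, and
\[
\frac{u_{N-1}}{u_N}=1-\frac1{2N^2-N},\qquad\frac{u_{N+1}}{u_N}=1-\frac1{2N^2+N}.
\]
Since $u_N\ge N/4$, it follows that $u_N-u_n\ge u_N/(3N^2)\ge1/(12N)$ for all $n\ne N$.

Write $\lambda_n$ for $\lambda_S$ with $|S|=n$. For $n\le G$ we have $a_S=m'n$, so \eqref{eq:gadget} gives $|\lambda_n-pm'u_n|\le p/50$. As $m'\ge N\ge2$, we obtain $\lambda_N\ge p/2$ and
\begin{equation}\label{eq:margin}
\lambda_N-\lambda_n\ge\frac p{12}-\frac p{25}>\zeta\qquad(n\le G,\ n\ne N).
\end{equation}
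For $n>G$ we have $\lambda_n\le c^G\le p/2$. This proves \eqref{eq:goal}.

Thus \eqref{eq:final} holds for $\eta=\eta^\infty_\kappa(\E,\sigma)$, with error $3\zeta=0.03\,p^2g'\le0.12\,c^Np^2g'$. By \eqref{eq:labels}, the thresholds
\[
\eta_\pm=c^N\Bigl(b_{[N]}+p^2\bigl(N(N-1)+h/\mu\pm g'/2\bigr)\Bigr)
\]
separate the two promised cases, and their difference is inverse polynomial.

By \eqref{eq:margin} and Proposition~\ref{prop:filter}, the constant of $N$ copies is strictly larger than the constant of any smaller number of copies. Since $N$ can be arbitrarily large, $\ord(\kappa)=\infty$.

\medskip
\noindent{\bf Passing to the dual weight.}
Suppose that $\kappa^*$ satisfies \eqref{eq:H}. Run the reductions for $\kappa^*$, and replace each pair $(\E,\sigma)$ by $(\mathcal{R},\tau)$. By Lemma~\ref{lem:dual}, the new instance has the same constants for $\kappa$ as the old one had for $\kappa^*$.

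We check that $\mathcal{R}$ is rational. The numbers $y$, $t$ and $t/x$ are powers of $4$, and the factors $z$ in $\Gamma_\sigma$ and $\Gamma_\tau^{-1}$ cancel. The only other square root is $\sqrt{t_*}$, which occurs in the off-diagonal entries of row and column $*$. The map $\E^\dagger(A)=K^\dagger AK+\tr(\omega A)(\I-K^\dagger K)$ does not depend on those entries of $A$.

\medskip
\noindent{\bf Membership in $\QMA$.}
Let $\kappa\in\K$ be efficiently computable, and let $(\E,\sigma)$ be the product of the given pairs. By \eqref{eq:eig}, its constant is $\norm Z^2$, where
\[
Z=\kappa(\Delta')^{1/2}\,\E\,\kappa(\Delta)^{-1/2}(\I-\Pi)
\]
and $\Pi$ projects onto the product vector $\sigma$. We work in the product eigenbases of $\Delta$ and $\Delta'$. The local eigenbases, and the matrices of the $\E_j$ in them, can be computed with exponentially small error in polynomial time.

Because the input is rational, all eigenvalues of $\Delta$ and $\Delta'$ lie in $[2^{-\ell},2^\ell]$ for a polynomially bounded $\ell$. Using approximate eigenvalues, divide the basis vectors into $O(\ell)$ efficiently recognizable classes, such that the eigenvalues in class $a$ lie in $[2^{a-1},2^{a+1}]$. Let $\Pi_a$ and $\Pi'_b$ be the projections onto the input and output classes.

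If $b\ge a$, put $\varphi=\kappa$ and $\E_{ab}=\E$. If $b<a$, put $\varphi(x)=x\kappa(x)$ and $\E_{ab}=\Delta'^{-1/2}\E\Delta^{1/2}$. In both cases $\varphi(2^b)\le\varphi(2^a)$, and $\E_{ab}$ is a tensor product of contractions, since $q_0(\E_j),q_1(\E_j)\le1$. Moreover,
\[
\Pi'_b\,\kappa(\Delta')^{1/2}\,\E\,\kappa(\Delta)^{-1/2}\,\Pi_a
=\Bigl[\Pi'_b\frac{\varphi(\Delta')^{1/2}}{\varphi(2^a)^{1/2}}\Bigr]\,\E_{ab}\,\Bigl[\frac{\varphi(2^a)^{1/2}}{\varphi(\Delta)^{1/2}}\Pi_a\Bigr].
\]
Doubling its argument changes $\varphi$ by a factor of at most $2$. So both brackets are diagonal matrices with efficiently computable entries in $[0,\sqrt2]$.

A \emph{block encoding} of a contraction is a unitary circuit that acts as this contraction when its ancillas are prepared and found in the zero state. The brackets, divided by $\sqrt2$, have block encodings by controlled rotations. The map $\E_{ab}$ has one by local unitary dilations, and $\I-\Pi$ has one by a test for a product vector. Products and averages of polynomially many block encodings can be implemented efficiently \cite{GSLW}. We obtain a polynomial-size block encoding of $Z/C$, with a known $C=O(\ell^2)$ and exponentially small error.

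The verifier applies this circuit to the witness and accepts if the ancillas are found in the zero state. The largest acceptance probability is $\norm Z^2/C^2$, up to an exponentially small error. The promise gives an inverse polynomial gap, which can be amplified \cite{KSV}. This completes the proof of Theorem~\ref{thm:hard}, apart from Lemma~\ref{lem:gadget}.

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Fix a state of the sites in $S$. The expectation of $A_S$ in this state is the mean of $F(\sum_jv_j)$. The choice of roles is independent of the state. At least two sites are active with probability at most $(pR)^2/2$, and at least three with probability at most $(pR)^3/6$. For $k$ prescribed roles at distinct sites, the probability that exactly these roles are selected lies in $[p^k(1-pR),p^k]$.

Suppose that at most two sites are active. If none is active, the sum of outputs is negative. Otherwise the idle sites contribute between $-(G-1)$ and $0$. We will see that the active sites contribute a nonzero multiple of $G$, so they determine the sign. The sum is positive if all selected roles are $+$ roles, and negative if all are $-$ roles. For the roles $(+,e)$ and $(-,e')$, the contribution is $G(4(e-e')+r)$. Here $r=1$ if both effects occur, and $r\in\{-1,-3\}$ otherwise. Thus the sum is positive if $e>e'$ and negative if $e<e'$. If $e=e'$, it is positive exactly when both effects occur.

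On the event that at most two sites are active, replace $F$ by the indicator of a positive sum. This changes the mean by at most $\zeta$.

The event that exactly one site is active, with a $+$ role, has probability in $[pa_S-(pR)^2,pa_S]$. The events with two or more active sites contribute between $0$ and $(pR)^2/2$. Since $\zeta\le(pR)^2$, this proves the first bound.

Let $b_S$ be the probability that the selected roles are one $+$ role, or two $+$ roles, or $(+,e)$ and $(-,e')$ with $e>e'$. It is a sum of $O(R^2)$ explicit rational products. There are at most $R^2/4$ pairs of roles $(+,e)$, $(-,e)$ at distinct sites. Together they contribute the expectation of $p^2H_S$, with an error of at most $(pR)^3/4$. The events with three or more active sites contribute at most $(pR)^3/6$. The total error is less than $2\zeta$ for every state, which proves the second bound.
\end{proof}

\section{Weights of finite order}\label{sec:order}

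In this section we prove Theorem~\ref{thm:order}. The upper bound rests on the following estimate, which says that one factor contracts by a definite amount whatever the other factors are.

\begin{lemma}\label{lem:shift}
Let $\kappa\in\K$ and $0<\alpha<1/2$. Suppose that $x^{-\alpha}/\kappa(x)$ is operator monotone, and put $\theta=\alpha/(1-\alpha)$. Then, for every pair and every $s>0$,
\[
q_{\kappa(s\,\cdot)}(T)\le\eta_\kappa(\E,\sigma)^\theta .
\]
\end{lemma}

\begin{proof}
Let $f=1/\kappa$, let $u(x)=x^{-\alpha}f(x)$, and let $v(x)=1/u(1/x)=x^{1-\alpha}/f(x)$. Both $u$ and $v$ are positive and operator monotone. By L\"owner's theorem they extend analytically and without zeros to $\CC\setminus(-\infty,0]$, and their arguments are nonnegative in the upper half-plane. Since $u(z)v(z)=z^{1-2\alpha}$, both arguments lie in $[0,(1-2\alpha)\pi]$ there. Define
\[
f_s(x):=\Bigl(\frac{f(sx)}{f(x)^\theta}\Bigr)^{1/(1-\theta)}=\bigl(s^\alpha\,u(sx)\,v(x)^\theta\bigr)^{1/(1-\theta)} .
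\]
We have $(1+\theta)/(1-\theta)=1/(1-2\alpha)$. So the argument of $f_s$ in the upper half-plane lies in $[0,\pi]$, and $f_s$ is operator monotone by L\"owner's theorem. Lemma~\ref{lem:interp}(i) gives $q_{1/f_s}(T)\le1$. Since $\kappa(sx)=\kappa(x)^\theta(1/f_s(x))^{1-\theta}$, the claim follows from Lemma~\ref{lem:interp}(ii) and \eqref{eq:eig}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(i)]
Write $T_S$ as a composition of $|S|$ maps, each of which applies one $T_j$ and leaves the other factors unchanged. Decompose those other factors into eigenspaces of their operator $\Delta$. On an eigenspace with eigenvalue $s$, the value of $q_\kappa$ for this step is $q_{\kappa(s\,\cdot)}(T_j)$. Since $q_\kappa$ is submultiplicative under composition, Lemma~\ref{lem:shift} gives
\[
q_\kappa(T_S)\le\prod_{j\in S}\eta_\kappa(\{j\})^\theta .
\]
If $|S|\ge1/\theta=1/\alpha-1$, the right side is at most $\max_j\eta_\kappa(\{j\})$. In Lemma~\ref{lem:product} we may therefore keep only the singletons and the sets with $|S|\le\lceil1/\alpha\rceil-2$. This proves \eqref{eq:order} with $k=\max\{1,\lceil1/\alpha\rceil-2\}$.

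For fixed $\kappa$, the right side of \eqref{eq:order} is the maximum of $O(N^k)$ squared norms of matrices of polynomial size. Likewise $\eta^\infty_\kappa(\E,\sigma)=\eta_\kappa(\E^{\otimes k},\sigma^{\otimes k})$. If $\kappa$ is efficiently computable, these norms can be approximated to the required precision in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(ii)]
We have $x^{-\alpha}/\kappa_\alpha(x)=2x^{1-2\alpha}/(1+x^{1-2\alpha})$, which is a composition of operator monotone functions. So the upper bound follows from part (i).

For the lower bound, Lemma~\ref{lem:dual} lets us work with $\kappa_\alpha^*(x)=2/(x^\alpha+x^{1-\alpha})$. Fix $0<a<s_0<1/2$. For $C>0$ put
\[
\varepsilon=\frac C{1+e^{Cs_0}},\qquad\Phi(s)=\frac{e^{-\varepsilon s}}{1+e^{-Cs}} .
\]
The derivative of $\log\Phi$ is $C/(1+e^{Cs})-\varepsilon$, so $\Phi$ is strictly increasing on $[0,s_0]$. As $C\to\infty$ we have $\varepsilon\to0$ and
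\[
-\log\Phi(s_0)=\varepsilon\bigl(s_0+O(1/C)\bigr),\qquad-\log\frac{1+e^{-\varepsilon}}2=\varepsilon\bigl(1/2+O(\varepsilon)\bigr).
\]
We can therefore fix $C$ such that
\begin{equation}\label{eq:Phi}
\Phi(s_0)>\frac{1+e^{-\varepsilon}}2\ge e^{-\varepsilon/2}=:\gamma .
\end{equation}

For $0<\alpha\le1/4$, define $x\in(0,1)$ by $x^{1-2\alpha}=e^{-C\alpha}$. Take the filter pair with $d=1$, $\X=\{x\}$, $W_x=1$ and $t=\gamma x$. Condition \eqref{eq:cond} holds because $t_*=(1-\gamma)(1-\gamma x)>0$. Here $y=e^{-\varepsilon}x$, so for $|S|=n$ the quantity \eqref{eq:Lambda} is
\[
\Lambda_n=\frac{y^{n\alpha}+y^{n(1-\alpha)}}{x^{n\alpha}+x^{n(1-\alpha)}}=\Phi(\alpha n)\Bigl(1+e^{-n(\varepsilon(1-2\alpha)+C\alpha)}\Bigr).
\]
Choose $n_0$, independently of $\alpha$, with $\Phi(a)(1+e^{-\varepsilon n_0/2})<\Phi(s_0)$. We have three estimates.
\begin{itemize}
\item For $n_0\le n\le a/\alpha$, we have $\Lambda_n\le\Phi(a)(1+e^{-\varepsilon n_0/2})$.
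\item For each $n<n_0$, we have $\Lambda_n\to(1+e^{-\varepsilon n})/2\le(1+e^{-\varepsilon})/2$ as $\alpha\to0$.
\item For $N=\lceil s_0/\alpha\rceil$, we have $\Lambda_N\ge\Phi(\alpha N)$, which tends to $\Phi(s_0)$ as $\alpha\to0$.
\end{itemize}
Together with \eqref{eq:Phi}, these show that $\Lambda_N>\max\{\gamma,\max_{n\le a/\alpha}\Lambda_n\}$ for all small $\alpha$. By Proposition~\ref{prop:filter}, the constant of $N$ copies exceeds the constant of any $n\le a/\alpha$ copies. Hence $\ord(\kappa_\alpha)>a/\alpha$ for all small $\alpha$. Since $a<1/2$ was arbitrary, the proof is complete.
\end{proof}

\section{SDPI constants of products for special weights}\label{sec:examples}

We now apply the theorems to the two families of weights considered in \cite{CL}. For rational parameters these weights are efficiently computable. Table~\ref{tab} summarizes the outcome.

\subsection{The Bures weight and the family $\kappa_\alpha$}

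The Bures weight satisfies \eqref{eq:H}, since $2-\kappa_{\min}(x)=O(x)$. So Theorem~\ref{thm:hard} applies to it and to its dual $\kappa_{\max}=\kappa_0=\kappa_1$. For $0<\alpha<1/2$, Theorem~\ref{thm:order} applies to $\kappa_\alpha=\kappa_{1-\alpha}$. For instance, the weight $\kappa_{1/4}=\kappa_{3/4}$, which was tested numerically in \cite{CL}, has order at most two. The remaining case $\alpha=1/2$ is the theorem of Cao and Lu.

\subsection{The Wigner--Yanase--Dyson family}

For $\beta\in[-1,2]$, the function
\[
\kappa^{WYD}_\beta(x)=\frac{(1-x^\beta)(1-x^{1-\beta})}{\beta(1-\beta)(1-x)^2}
\]
belongs to $\K$ and is unchanged by $\beta\mapsto1-\beta$. At $\beta=0,1$ it is defined as a limit and equals the Kubo--Mori weight $\log x/(x-1)$. At $\beta=-1,2$ it equals $\kappa_{\max}$.

For $0<\beta<1$ we have $\kappa^{WYD}_\beta(x)=1/(\beta(1-\beta))+O(x^{\min\{\beta,1-\beta\}})$ as $x\to0$. So \eqref{eq:H} holds. This includes the Wigner--Yanase weight, which is the case $\beta=1/2$.

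Now let $\beta=1+b$ with $0<b<1$, and let $f=1/\kappa^{WYD}_\beta$. For $r>0$, the boundary value $1/f(-r+i0)$ is a positive multiple of
\[
e^{-i\pi b}+r^{1+b}-r^b-r^{1+2b}e^{i\pi b}.
\]
This number has imaginary part $-(1+r^{1+2b})\sin\pi b$, and its real part has modulus at most $2(1+r^{1+2b})$. Hence $\arg f(-r+i0)\ge\alpha\pi$, where $\alpha\pi=\arctan(\frac12\sin\pi b)$. The function $\arg f(z)-\alpha\arg z$ is harmonic and bounded in the upper half-plane, and its boundary values on $\mathbb{R}\setminus\{0\}$ are nonnegative. It therefore takes values in $[0,\pi]$. By L\"owner's theorem $x^{-\alpha}f(x)$ is operator monotone, and Theorem~\ref{thm:order}(i) applies.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
weight & order & \Prod & \Reg\\
\midrule
$\kappa_{\min}$, $\kappa_{\max}$ & $\infty$ & $\QMA$-complete & $\QMA$-hard\\
$\kappa^{WYD}_\beta$, $0<\beta<1$ & $\infty$ & $\QMA$-complete & $\QMA$-hard\\
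$\kappa_\alpha$, $0<\alpha<1$ & finite & in $\mathsf{P}$ & in $\mathsf{P}$\\
$\kappa^{WYD}_\beta$, $\beta\in(-1,0)\cup(1,2)$ & finite & in $\mathsf{P}$ & in $\mathsf{P}$\\
\bottomrule
\end{tabular}
\caption{The order and the complexity of the two problems. For membership in $\mathsf{P}$ or $\QMA$, the parameter is a fixed rational number.}
\label{tab}
\end{table}

\section{Conclusion and outlook}\label{sec:conclusion}

Tensorization reduces the SDPI constant of a product to computations on its factors. For $\kappa_\alpha$ with $0<\alpha<1/2$, such a reduction survives if one looks at groups of $O(1/\alpha)$ factors, and this group size is optimal up to a constant factor as $\alpha\to0$. At the endpoint $\kappa_{\max}$, and for the Bures and Wigner--Yanase weights, the constant of a product is as hard to estimate as the ground energy of a local Hamiltonian.

Our arguments have several limits. The Kubo--Mori weight satisfies the assumptions of neither theorem. The hardness proofs need inverse polynomial precision and nearly singular states. They do not decide the complexity at constant precision, for well-conditioned states, or for qubit channels. We have not shown that $\Reg_\kappa$ belongs to $\QMA$ under assumption \eqref{eq:H}. Finally, we do not know whether $\alpha\ord(\kappa_\alpha)$ has a limit as $\alpha\to0$.

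\end{document}
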